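\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{A short proof of sequential decoding for pure-state multiple access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure-state multiple access channel turns the classical inputs of two
senders into a pure quantum state. Wilde and Guha studied a receiver that
projects onto the possible output states one after another until a test
succeeds. They proved that it achieves, with vanishing average error, a
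rate region in which one constraint is a conditional min-entropy. Here,
we give a short, self-contained proof of their theorem. The error
probability of this receiver is at most twice the normalized trace-norm
distance between the identity and the Gram matrix of the output states.
The triangle inequality then separates the three kinds of decoding error,
and each is bounded with a single spectral cutoff. No quantum union bound
or gentle measurement lemma is needed. The proof also replaces the
min-entropy by the von Neumann entropy. Consequently, with ideal
displacements and an ideal ``vacuum-or-not'' measurement, the receiver
achieves the entire coherent-state Yen-Shapiro region of the
pure-interference bosonic channel, as Wilde and Guha conjectured.
\end{abstract}

A coding theorem for a quantum channel must supply a measurement as well
as a code. The theorems of Holevo, Schumacher, and Westmoreland for one
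sender \cite{H98,SW97}, and of Winter for several \cite{W01}, use
collective measurements with no evident physical implementation.
Sequential decoding \cite{GLM12,S11} replaces these by a series of yes-no
tests. For a single sender and pure output states, each test can be the
projection onto a candidate output state \cite{WGTL12}, which has a simple
optical description when the states are coherent.

The two-sender version of this question arises for the pure-interference
bosonic multiple access channel (MAC). Its output mode is
\begin{equation}
\hat c=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat b,
\label{eq:bosonic}
\end{equation}
where $\eta\in[0,1]$ and the input modes $\hat a$ and $\hat b$ have mean
photon budgets $N_{S_A}$ and $N_{S_B}$. Yen and Shapiro \cite{YS05} showed
that its capacity region for coherent-state inputs is
\begin{align}
R_1&\le g(\eta N_{S_A}),\qquad R_2\le g((1-\eta)N_{S_B}),\nonumber\\
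R_1+R_2&\le g(\eta N_{S_A}+(1-\eta)N_{S_B}),
\label{eq:YS}
\end{align}
with $g(x)\equiv(x+1)\log_2(x+1)-x\log_2x$.

Wilde and Guha \cite{WG12} analyzed the receiver that tests the output
state of each codeword pair in turn. Their main theorem states that, on
any MAC with classical inputs and pure outputs, it achieves
\begin{align}
R_1&\le H_{\min}(B|Y),\qquad R_2\le H(B|X),\nonumber\\
R_1+R_2&\le H(B).
\label{eq:WG}
\end{align}
They deduced that it achieves (\ref{eq:YS}) for a range of parameters, and
they conjectured that it always does. Their proof smooths the received
state with two typical projectors, controls the resulting disturbance by
gentle measurement estimates, and applies Sen's non-commutative union
bound \cite{S11}. There are three ways to confuse two message pairs, and
one smoothed state has to serve for all of them. The min-entropy appears
because the two projectors handle only two of the three.

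To our knowledge, that is the only earlier proof for this receiver. The
union bound has since acquired a sharper form and a short proof
\cite{G15,OV22}, but substituting these leaves the smoothing in place.
Simultaneous decoders that attain the von Neumann entropy constraints are
known even for mixed outputs \cite{FHSSW12,S11,S21,W26}. They use other
measurements, built from typical projectors or from tilted subspaces and
states.

In this paper, we prove (\ref{eq:WG}) without smoothing the received
state. If $G$ is the Gram matrix of the $N$ possible pure output states,
then the average error probability of the receiver satisfies
\begin{equation}
P_e\le\frac2N\|G-I\|_1 .
\label{eq:gram}
\end{equation}
The three kinds of confusion occupy disjoint sets of entries of $G-I$.
Since the right side of (\ref{eq:gram}) is a norm, we can bound the three
parts separately, and two different projectors never need to be combined.
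Beyond the Pythagorean theorem and elementary properties of matrix norms,
the argument uses only the law of large numbers. It yields $H(B|Y)$ in
place of $H_{\min}(B|Y)$ with no further work.

Several ingredients have precedents. Gram matrices are the classical tool
for analyzing the square-root measurement on pure-state codes
\cite{HJSWW96,BH98}. The contraction property behind (\ref{eq:gram}) is
due to Haller and Szwarc \cite{HS05}, who found it in their study of the
Kaczmarz algorithm; we include a proof. Splitting a trace norm into one
term for each subset of users, so as to avoid simultaneous smoothing, is
an idea from multi-user decoupling and convex splitting
\cite{CW23,CGB23,S24}. Our contribution is the bound (\ref{eq:gram}) for
the sequential receiver and its combination with such a splitting.

The paper proceeds as follows. Section~\ref{sec:notation} fixes notation.
Section~\ref{sec:main} states the theorem and reduces it to two estimates,
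which are proved in Appendices~\ref{app:lemma} and~\ref{app:main}.
Section~\ref{sec:bosonic} treats the bosonic channel,
Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Notation and Definitions}
\label{sec:notation}

For a unit vector $\ket\phi$, we write $\phi\equiv\ket\phi\bra\phi$. The
Gram matrix of vectors $\ket{\phi_1},\ldots,\ket{\phi_N}$ has entries
$G_{jk}\equiv\langle\phi_j|\phi_k\rangle$ and is positive semi-definite.
The trace, Hilbert-Schmidt, and operator norms of $N\times N$ matrices
obey
\[
|\Tr\{KA\}|\le\|K\|_\infty\|A\|_1,\qquad \|A\|_1\le\sqrt N\,\|A\|_2 ,
\]
and $\|A\|_1=\Tr\{A\}$ when $A\ge0$.

A pure-state MAC is a map
\begin{equation}
x,y\to\ket{\phi_{x,y}}
\label{eq:mac}
\end{equation}
into the unit vectors of a separable Hilbert space $B$. The alphabets may
be continuous, provided that the map is measurable. Given independent
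inputs $X\sim p_X$ and $Y\sim p_Y$, let
\[
\rho_y\equiv\E\,\phi_{X,y},\qquad
\rho_x\equiv\E\,\phi_{x,Y},\qquad
\rho\equiv\E\,\phi_{X,Y}.
\]
A sequence in a subscript denotes a tensor product, as in
$\rho_{y^n}\equiv\rho_{y_1}\otimes\cdots\otimes\rho_{y_n}$.

It is convenient to view the entropies as expectations. Draw $Y$, then
draw an eigenvector of $\rho_Y$ from an eigenbasis with probability equal
to its eigenvalue $\lambda$, and set $Z_1\equiv-\log_2\lambda$. Define
$Z_2$ from $\rho_X$ and $Z_3$ from $\rho$ in the same way. These variables
are nonnegative, and
\[
\E Z_1=H(B|Y),\quad \E Z_2=H(B|X),\quad \E Z_3=H(B).
\]
The min-entropy in (\ref{eq:WG}) is
$H_{\min}(B|Y)\equiv\inf_y(-\log_2\|\rho_y\|_\infty)$. It is a lower bound
on every value of $Z_1$, so that
\begin{equation}
H_{\min}(B|Y)\le H(B|Y).
\label{eq:min}
\end{equation}

A pair of rates $R_1,R_2\in[0,\infty)$ is \emph{achievable} if, for every
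$\delta>0$, there are codes of blocklength $n$ with at least
$2^{n(R_1-\delta)}$ and $2^{n(R_2-\delta)}$ messages whose average error
probability tends to zero as $n\to\infty$.

\section{Sequential decoding for a pure-state multiple access channel}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Consider the pure-state MAC in (\ref{eq:mac}), with any input
distributions $p_X$ and $p_Y$. A receiver that applies the tests
$\{\phi_{x^n,y^n},I-\phi_{x^n,y^n}\}$ to the codeword pairs sequentially,
in any fixed order, achieves every rate pair satisfying
\begin{align}
R_1&\le H(B|Y),\qquad R_2\le H(B|X),\nonumber\\
R_1+R_2&\le H(B).
\label{eq:region}
\end{align}
\end{theorem}

\begin{proof}
The code and the receiver are those of \cite{WG12}, and only the error
analysis differs. Put $R_3\equiv R_1+R_2$, so that (\ref{eq:region}) reads
$R_t\le\E Z_t$ for $t=1,2,3$.

\textbf{Codebook Construction.} Fix $\delta>0$, and let
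\[
L\equiv\lceil2^{n(R_1-\delta)}\rceil,\quad
M\equiv\lceil2^{n(R_2-\delta)}\rceil,\quad N\equiv LM.
\]
Draw codewords $x^n(1),\ldots,x^n(L)$ and $y^n(1),\ldots,y^n(M)$ with all
letters independent, using $p_X$ for the first list and $p_Y$ for the
second.

\textbf{Sequential Decoding.} Number the message pairs $(l,m)$ by
$k=1,\ldots,N$ in the order in which they will be tested, and write
$\ket{\phi_k}\equiv\ket{\phi_{x^n(l),y^n(m)}}$. The receiver performs the
projective measurements $\{\phi_k,I-\phi_k\}$ for $k=1,2,\ldots$ and
reports the first $k$ that gives the outcome $\phi_k$. If there is none,
it declares an error.

\textbf{Error Analysis.} Let $G$ be the Gram matrix of the vectors
$\ket{\phi_k}$. Lemma~\ref{lem:gram} in Appendix~\ref{app:lemma} shows
that (\ref{eq:gram}) holds for every choice of codebooks.
Appendix~\ref{app:main} shows that the average over codebooks satisfies
\begin{equation}
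\frac1N\E\|G-I\|_1\le\sum_{t=1}^3\left(2^{-n\delta/4}+4\epsilon_t\right),
\label{eq:random}
\end{equation}
where
\[
\epsilon_t\equiv\Pr\Big\{\frac1n\sum_{i=1}^nZ_{t,i}<R_t-\frac\delta2\Big\}
\]
and the $Z_{t,i}$ are independent copies of $Z_t$. Since $R_t\le\E Z_t$,
the weak law of large numbers gives $\epsilon_t\to0$. (If
$\E Z_t=\infty$, apply it to $\min\{Z_t,c\}$ for a large constant $c$.)
Hence $\E P_e\to0$, and for each $n$ some pair of codebooks does at least
as well as the average.
\end{proof}

\begin{corollary}[Theorem 1 of \cite{WG12}]
The same receiver achieves the region (\ref{eq:WG}) on every pure-state
MAC.
\end{corollary}

\begin{proof}
By (\ref{eq:min}), that region is contained in (\ref{eq:region}).
\end{proof}

\section{Application to the pure-interference bosonic multiple access channel}
\label{sec:bosonic}

Coherent-state inputs turn (\ref{eq:bosonic}) into the pure-state MAC
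\[
\alpha,\beta\to\ket{\sqrt\eta\,\alpha+\sqrt{1-\eta}\,\beta}.
\]
Every output $\ket{\phi_k}$ is then a displaced $n$-mode vacuum. As
explained in \cite{WGTL12,WG12}, the $k$th test amounts to undoing that
displacement, making the non-destructive ``vacuum-or-not'' measurement
$\{\ket0\bra0^{\otimes n},I-\ket0\bra0^{\otimes n}\}$, and displacing
back. We take these operations to be ideal.

\begin{corollary}
\label{cor:bosonic}
For all $\eta\in[0,1]$ and all finite $N_{S_A},N_{S_B}\ge0$, this receiver
achieves the whole region (\ref{eq:YS}), using coherent-state codewords
that each satisfy their sender's mean photon budget.
\end{corollary}

\begin{proof}
Let $(R_1,R_2)$ satisfy (\ref{eq:YS}), and fix $\theta\in(0,1)$. Take
$\alpha$ and $\beta$ to be centered, isotropic complex Gaussians with
variances $\theta N_{S_A}$ and $\theta N_{S_B}$. The averaged output
states are displaced thermal states, so the three entropies in
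(\ref{eq:region}) are the right sides of (\ref{eq:YS}) with the arguments
of $g$ multiplied by $\theta$. Concavity gives
$g(\theta x)\ge\theta g(x)$. Thus (\ref{eq:random}) tends to zero for the
codebooks constructed with rates $(\theta R_1,\theta R_2)$.

Let $b_1$ and $b_2$ be the fractions of codewords in the two codebooks
that exceed their budgets. By the law of large numbers, $\E b_1$ and
$\E b_2$ tend to zero. We can therefore choose codebooks for which
\[
\|G-I\|_1/N+b_1+b_2\to0 .
\]
Delete the codewords that exceed their budgets. For large $n$, at least
half of each codebook remains. The deletion replaces $G-I$ by a principal
submatrix, which cannot increase its trace norm. By
Lemma~\ref{lem:gram}, sequential decoding of the remaining code has error
at most $8\|G-I\|_1/N\to0$. Its rates are at least
$\theta R_i-\delta-1/n$ for $i=1,2$, and we may take $\theta$ arbitrarily
close to one and $\delta$ arbitrarily small.
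\end{proof}

\section{Examples}
\label{sec:examples}

The bosonic region obtained in \cite{WG12} is the convex hull of
(\ref{eq:WG}) and its counterpart with the senders exchanged. For
$\eta=1/2$ and $N_{S_A}=N_{S_B}=2x$, its largest sum rate is
\[
\min\{g(2x),\ g(x)+\log_2(1+x)\},
\]
whereas Corollary~\ref{cor:bosonic} always gives $g(2x)$.

The first example of \cite{WG12} has $x=1/2$. There the sum rate rises
from about $1.962$ to $2$ bits per channel use. The difference matters
more for weak signals. At $x=0.01$, the two sum rates are about $0.095$
and $0.142$, and their ratio tends to two as $x\to0$.

\section{Conclusion}
\label{sec:conclusion}

For pure output states, sequential decoding succeeds whenever the Gram
matrix is close to the identity in normalized trace norm. This reduces the
theorem of Wilde and Guha to three instances of one elementary estimate,
and it removes the min-entropy from the result.

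Purity is essential to the argument, so it does not cover thermal noise or
squeezed-state encodings that lead to mixed outputs. It would be useful to
find a counterpart of (\ref{eq:gram}) for those cases, and one that
tolerates imperfect tests. The receiver also still needs exponentially
many measurements, and we have not addressed how to build the
vacuum-or-not measurement.

\appendices

\section{A useful lemma}
\label{app:lemma}

\begin{lemma}
\label{lem:gram}
Let $\ket{\phi_1},\ldots,\ket{\phi_N}$ be equally likely unit vectors with
Gram matrix $G$. Sequential decoding with the tests $\{\phi_k,I-\phi_k\}$
has average error probability $P_e\le\frac2N\|G-I\|_1$.
\end{lemma}

\begin{proof}
Write $Q_k\equiv I-\phi_k$, and read empty products as $I$. The $k$th
state is decoded correctly with probability $|a_k|^2$, where
\[
a_k\equiv\bra{\phi_k}Q_{k-1}\cdots Q_1\ket{\phi_k}.
\]
Define a strictly lower triangular matrix $K$ by
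\[
K_{kj}\equiv\bra{\phi_k}Q_{k-1}\cdots Q_{j+1}\ket{\phi_j},\qquad j<k.
\]
The telescoping identity
\[
I-Q_{k-1}\cdots Q_1=\sum_{j<k}Q_{k-1}\cdots Q_{j+1}\phi_j
\]
gives $1-a_k=\sum_{j<k}K_{kj}G_{jk}=(KG)_{kk}$. Since
$1-|a|^2\le2\operatorname{Re}(1-a)$ for all $a\in\mathbb C$ and
$\Tr\{K\}=0$, we obtain
\[
NP_e\le2\operatorname{Re}\Tr\{K(G-I)\}\le2\|K\|_\infty\|G-I\|_1 .
\]

It remains to check that $\|K\|_\infty\le1$ (cf.\
\cite[Proposition~1]{HS05}). Given $c\in\mathbb C^N$, set $\ket{z_1}=0$
and
\[
\ket{z_{k+1}}\equiv Q_k\ket{z_k}+c_k\ket{\phi_k}.
\]
Unrolling this recursion shows that $\langle\phi_k|z_k\rangle=(Kc)_k$. Its
two terms are orthogonal, so
\[
\|z_{k+1}\|^2=\|z_k\|^2-|(Kc)_k|^2+|c_k|^2 .
\]
Summing over $k$ gives $\|c\|^2-\|Kc\|^2=\|z_{N+1}\|^2\ge0$.
\end{proof}

\section{Proof of the main estimate}
\label{app:main}

We prove (\ref{eq:random}). An off-diagonal position $(j,k)$ of $G$, with
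$j=(l,m)$ and $k=(l',m')$, has one of three types. For each type $t$, the
table gives the number $d_t$ of such positions in a row and assigns an
averaged state $\sigma_j$ to each message pair $j=(l,m)$.
\[
\begin{array}{c|c|c|c}
t&\text{condition}&d_t&\sigma_j\\ \hline
1&l\ne l',\ m=m'&L-1&\rho_{y^n(m)}\\
2&l=l',\ m\ne m'&M-1&\rho_{x^n(l)}\\
3&l\ne l',\ m\ne m'&(L-1)(M-1)&\rho^{\otimes n}
\end{array}
\]
In each case $d_t\le2^{n(R_t-\delta)}$. Moreover, if $(j,k)$ has type $t$,
then $\sigma_j=\sigma_k$, and $\phi_j$ and $\phi_k$ are independent with
this common mean once we condition on their shared codeword (if any).

Let $[A]_t$ denote the matrix $A$ with all entries other than those of
type $t$ set to zero. Then
\[
G-I=[G]_1+[G]_2+[G]_3 ,
\]
and by the triangle inequality it suffices to bound each term separately.

Fix $t$, and put $\tau\equiv2^{-n(R_t-\delta/2)}$. Let $\Pi_k$ be the
spectral projector of $\sigma_k$ for the interval $[0,\tau]$. Let $U$ and
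$V$ be the Gram matrices of the vectors $\Pi_k\ket{\phi_k}$ and
$(I-\Pi_k)\ket{\phi_k}$, respectively. At a position of type $t$ we have
$\Pi_j=\Pi_k$, and therefore
\[
[G]_t=[U]_t+[V]_t .
\]

\textbf{Small Eigenvalues.} At a position of type $t$, write $\sigma$ and
$\Pi$ for the common state and projector. Conditional independence gives
\[
\E|U_{jk}|^2=\E\Tr\{\phi_j\Pi\phi_k\Pi\}
=\E\Tr\{\sigma\Pi\sigma\Pi\}\le\tau .
\]
There are $Nd_t$ such positions, so
\begin{align}
\E\big\|[U]_t\big\|_1&\le\Big(N\,\E\big\|[U]_t\big\|_2^2\Big)^{1/2}\nonumber\\
&\le N\sqrt{d_t\tau}\le N2^{-n\delta/4}.
\label{eq:small}
\end{align}

\textbf{Large Eigenvalues.} Let $e$ and $f$ be the indicators of $l=l'$
and $m=m'$. The three types have indicators $(1-e)f$, $e(1-f)$, and
$(1-e)(1-f)$, each a signed sum of at most four of $1,e,f,ef$. Multiplying
$V$ entrywise by any of these four keeps only the diagonal blocks of a
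partition. The result is positive semi-definite with the same trace as
$V$. Hence $\|[V]_t\|_1\le4\Tr\{V\}$. Now
\[
\E V_{kk}=\E\Tr\{(I-\Pi_k)\sigma_k\}=\epsilon_t ,
\]
because the eigenvalues of $\sigma_k$ are products of single-letter
eigenvalues, which makes the middle expression the probability that
$\prod_i2^{-Z_{t,i}}>\tau$. Thus
\begin{equation}
\E\big\|[V]_t\big\|_1\le4N\epsilon_t .
\label{eq:large}
\end{equation}

Adding (\ref{eq:small}) and (\ref{eq:large}) and summing over $t$ proves
(\ref{eq:random}), which completes the proof of Theorem~\ref{thm:main}.
\ \rule{0.5em}{0.5em}

\begin{remark}
The same proof works for a pure-state MAC with any fixed number of
senders. The type of a position is then the nonempty set $S$ of senders
whose messages differ, and $\sigma_j$ is the average of $\phi_j$ over the
codewords of those senders. The indicator of type $S$ expands into
$2^{|S|}$ signed block-diagonal patterns, so $2^{|S|}$ replaces the factor
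four in (\ref{eq:large}). For independent inputs, the receiver therefore
achieves all rates with $\sum_{i\in S}R_i\le H(B|X_{S^c})$ for every
nonempty $S$.
\end{remark}

\end{document}
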